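# The precision exponent of quadratic correlation: asymptotically tight bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a bounded function on $\mathbb F_2^n$, given by queries, has correlation at least $2^{-t}$ with some member of a class of quadratic phases. We find a member within $\varepsilon$ of the optimum in randomized time $\varepsilon^{-2\kappa-O(1)}\mathrm{poly}(n)$, for fixed $t$ and $r$. Here $\kappa=t$ for all quadratics, $\kappa=\min(t,r/2)$ for polar rank at most $r$, and $\kappa=\min(2t,r)$ for polar rank exactly $r$. Under the randomized Strong Exponential Time Hypothesis (SETH), all three exponents are optimal up to a factor $1-o(1)$ as $\kappa\to\infty$, even for Boolean inputs. In this limit, prescribing the rank doubles the exponent needed to cap it.

The algorithm uses an anchored restriction that preserves rank exactly. The lower bounds store a sparse formula in almost all entries of a matrix, so that each clause can be read from one matrix–vector product. Under the same hypothesis, the method shows that the constant $1/2$ in the exhaustive-search bound $2^{n^2/2+O(n)}$ is optimal for soft-decision decoding of second-order Reed–Muller codes, for the stabilizer fidelity of a density matrix, and for membership in the stabilizer polytope.

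## 1 The three objectives and their exponents

A quadratic is a polynomial $q:\mathbb F_2^n\to\mathbb F_2$ of degree at most two. Its rank $\rho(q)$ is the rank of the alternating form

$$B_q(x,y)=q(x+y)+q(x)+q(y)+q(0).$$

Put $\chi_q=(-1)^q$, $\chi_v(x)=(-1)^{v\cdot x}$, $\langle f,g\rangle=\mathbb E_x f(x)g(x)$ and $\widehat f(v)=\langle f,\chi_v\rangle$. For $h:\mathbb F_2^n\to[-1,1]$ and a class $\mathcal C$ of quadratics, let

$$\mathrm{OPT}_{\mathcal C}(h)=\max_{q\in\mathcal C}\langle h,\chi_q\rangle .$$

Our classes are closed under adding $1$, so absolute values would not change this maximum.

Let $t\ge1$ be an integer. A *$t$-optimizer* for $\mathcal C$ receives query access to $h$ and a precision $\varepsilon\in(0,1)$. Whenever $\mathrm{OPT}_{\mathcal C}(h)\ge2^{-t}$, it must return, with probability at least $2/3$, some $q\in\mathcal C$ with $\langle h,\chi_q\rangle\ge\mathrm{OPT}_{\mathcal C}(h)-\varepsilon$. We consider three classes, with $r$ even and $2\le r\le n$.

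| Class $\mathcal C$ | $\kappa$ | Exponent $2\kappa$ |
|---|---|---|
| unrestricted | $t$ | $2t$ |
| capped: $\rho(q)\le r$ | $\min(t,r/2)$ | $\min(2t,r)$ |
| exact: $\rho(q)=r$ | $\min(2t,r)$ | $\min(4t,2r)$ |

**Theorem 1.1 (Upper bounds).** *Each class has a $t$-optimizer with running time*

$$F\cdot\min(\varepsilon^{-2},2^n)^{\kappa}\cdot\mathrm{poly}(n,\varepsilon^{-1}),$$

*where the polynomial has absolute degree. One may take $F=2^{O(t^2)}$ for the unrestricted and exact classes, and $F=2^{O((t+r)^2)}$ for the capped class.*

Throughout, SETH means the following randomized form of the hypothesis of [13]. For every $\eta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\eta)\nu})$. All our lower bounds concern classical bounded-error algorithms.

**Theorem 1.2 (Matching lower bounds).** *Assume SETH. For every $\eta>0$ there is a $\kappa_0$ with the following property. For each of the three classes and every fixed choice of $t,r$ with $\kappa\ge\kappa_0$, no $t$-optimizer runs in time*

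$$\varepsilon^{-(2-\eta)\kappa}\,\mathrm{poly}(n).$$

*This holds even if $h$ is $\pm1$-valued and the polynomial depends on $t$ and $r$.*

**Corollary 1.3 (Boolean truth tables).** *Fix $t,r$ and one of the classes. Given the table of a $\pm1$-valued $h$ with $N=2^n$ entries and $\mathrm{OPT}_{\mathcal C}(h)\ge2^{-t}$, an exact maximizer can be found in randomized time $N^{\kappa+O(1)}$. Under SETH, for every $\eta>0$, time $O(N^{(1-\eta)\kappa})$ is impossible once $\kappa$ is large enough.*

For the unrestricted class, this is nearest-codeword decoding of the Reed–Muller code $\mathrm{RM}(2,n)$ on words within distance $(1-2^{-t})N/2$ of the code. With weighted inputs and no promise, the lower bound reaches the size of the whole search space.

**Theorem 1.4 (Exhaustive search).** *Assume SETH and fix $\eta>0$. None of the following problems can be solved in time $2^{(1/2-\eta)n^2}$ times a polynomial in the input length.*

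1. *Given integer weights $w(x)$, maximize $\sum_xw(x)\chi_q(x)$ over all quadratics on $\mathbb F_2^n$. This is soft-decision maximum-likelihood decoding of $\mathrm{RM}(2,n)$.*
2. *Given an $n$-qubit density matrix $\sigma$, compute the maximum of $\langle\psi|\sigma|\psi\rangle$ over stabilizer states $\psi$ to additive error $5^{-n}$.*
3. *Given an $n$-qubit density matrix, decide whether it is a mixture of stabilizer states.*

Matrix entries are given by rational real and imaginary parts. There are $2^{n^2/2+O(n)}$ quadratics, and the same bound holds for stabilizer states. Enumeration therefore attains the constant $1/2$ in the first two problems. Using enumeration as the optimization oracle of the ellipsoid method attains it in the third [15, Chapter 6].

Our starting point is Schubr's reduction from Clique to exact-rank optimization [1]. That reduction does not cover the capped or unrestricted class, and it does not determine the exponent of $1/\varepsilon$. We use its Gauss witness in Section 5. Its anchored restriction retains the entire Fourier span of the anchor, which can have dimension $n$. Lemma 3.2 replaces that span by a space whose dimension is bounded independently of the anchor.

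Briët and Castro-Silva solve the unrestricted problem in time $\varepsilon^{-O(\log(1/\varepsilon))}\mathrm{poly}(n)$ [2, 3]. Their list decoder has an exponent $O(t)$ with an unspecified constant [2, Theorem 3.1]. Arunachalam, Dutt, Grewal and Gupte obtain polynomial time with a polynomial loss in correlation, and ask for a polynomial-time proper agnostic learner for quadratics [4]. Theorem 1.2 excludes one under SETH. In the quantum sample model, learning an arbitrary stabilizer state needs only an absolute exponent of $1/\varepsilon$ at fixed fidelity [5]. Learning with prescribed entanglement is studied in [6].

The closest predecessor of Theorem 1.4 is due to Leone, Eisert and Oliviero [7]. They use graph states to prove an $\exp(n^{2-o(1)})$ lower bound for stabilizer-polytope membership under the weaker almost-exponential time hypothesis. Stephens-Davidowitz and Vaikuntanathan prove SETH-tight decoding bounds when the linear code is part of the input [8]. In Theorem 1.4 the code is fixed.

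Two ingredients of our algorithm are familiar: greedy decomposition into quadratic phases [9], and recovery of low-rank quadratics from large Fourier coefficients [10]. The placement in Section 4 was suggested by the dense graphs with many induced matchings of Alon, Moitra and Sudakov [11], although it does not use their construction.

## 2 Projections of quadratic phases

**Lemma 2.1 (Flat spectra and Gauss witnesses).**

*(a) If $\rho(p)=d$, then $\widehat{\chi_p}$ is supported on a coset of the $d$-dimensional space $(\ker B_p)^\perp$, where it has magnitude $2^{-d/2}$.*

*(b) Let $V\le\mathbb F_2^n$ have dimension $d$, and let $Q$ be a quadratic on $V$ with $Q(0)=0$ and nondegenerate polar form. Then $2^{-d/2}\sum_{v\in V}(-1)^{Q(v)}\chi_v$ is a quadratic phase of rank $d$.*

*Proof.* Part (a) is classical; see [1, Lemma 2.1]. Part (b) is the calculation in [1, Lemma 4.1]. Define the linear surjection $x\mapsto v_x\in V$ by $x\cdot v=B_Q(v_x,v)$ for all $v\in V$. Then $Q(v)+x\cdot v=Q(v+v_x)+Q(v_x)$. By (a), the normalized sum at $x$ is $(-1)^{Q(v_x)}$ up to a fixed sign. $\square$

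In particular $|\mathbb E\chi_p|\le2^{-\rho(p)/2}$, and $\mathbb E\chi_p\le1/2$ unless $p=0$.

For a subspace $W$ of frequencies, put

$$P_Wf=\sum_{v\in W}\widehat f(v)\chi_v=\mathbb E_{u\in W^\perp}f(\cdot+u).$$

The second expression gives

$$\max_{u\in W^\perp}\langle f,\chi_{p(\cdot+u)}\rangle\ge\langle f,P_W\chi_p\rangle. \tag{1}$$

Translation changes neither the polar form nor the Fourier support. If $\rho(p)\le D$ and $|\widehat f|\le\theta$ on $\operatorname{supp}\widehat{\chi_p}\setminus W$, then Lemma 2.1(a) gives

$$|\langle f,\chi_p\rangle-\langle f,P_W\chi_p\rangle|\le2^{D/2}\theta. \tag{2}$$

The next lemma is the source of the three values of $\kappa$.

**Lemma 2.2 (Projection alternative).** *Let $p$ have rank $d$ and Fourier support $S$. Suppose that $S\cap W$ is nonempty and has codimension $k$ in $S$. Then $\|P_W\chi_p\|_2=2^{-k/2}$, and one of the following holds.*

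*(i) $\|P_W\chi_p\|_1=2^{-k}$ and $k\le d/2$.*

*(ii) Some quadratic $p'$ of rank $d-2$ satisfies $P_W\chi_{p'}=2P_W\chi_p$.*

*Proof.* The first assertion is Parseval's identity. Put $K=W^\perp$ and $R=\ker B_p$. Then

$$k=\dim R^\perp-\dim(R^\perp\cap W)=\dim\big((R+K)/R\big).$$

Suppose that $B_p$ vanishes on $K\times K$. Then $p$ is affine on each coset of $K$, so $P_W\chi_p$ takes values in $\{0,\pm1\}$. Its $L^1$ norm is therefore its squared $L^2$ norm. Moreover, $(R+K)/R$ is totally isotropic in a nondegenerate space of dimension $d$. This proves (i).

Otherwise $K$ contains a plane $H$ on which $B_p$ is nondegenerate. Let $H'$ be its $B_p$-orthogonal complement, and let $\pi$ project onto $H'$ along $H$. For $x\in H'$ and $z\in H$ we have $p(x+z)=p(x)+p(z)+p(0)$. Averaging $\chi_p$ over translations by $H$ thus gives $\frac12\chi_{p'}$, where $p'$ is $p\circ\pi$ plus a constant. This quadratic has rank $d-2$. Averaging further over $K$ proves (ii). $\square$

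## 3 Rank-exact anchored restrictions

We use two known algorithms for a function $f:\mathbb F_2^n\to[-1,1]$ given by queries. In each, failure probability $\delta$ costs an extra factor $\mathrm{poly}(\log(1/\delta))$.

* The Goldreich–Levin algorithm lists at most $4/\theta^2$ frequencies, including all $v$ with $|\widehat f(v)|\ge\theta$, in time $\mathrm{poly}(n,1/\theta)$ ([12]; see [2, Theorem 2.1]).
* The algorithm of [2, Theorem 1.1] finds a quadratic whose absolute correlation with $f$ is within $\theta$ of the unrestricted optimum, in time $\theta^{-O(\log(1/\theta))}\mathrm{poly}(n)$.

Write $\tau=2^{-t}$.

**Lemma 3.1 (Anchors).** *In time $2^{O(t^2)}\mathrm{poly}(n)$ one can compute a list of $2^{O(t)}$ quadratics such that, with probability at least $0.9$, every $q$ with $\langle h,\chi_q\rangle\ge\tau$ satisfies $\rho(q+a)\le4t+8$ for some listed $a$.*

*Proof.* Put $\gamma=\tau/8$ and $h_0=h$. Given $h_j$, find a quadratic $a_j$ whose absolute correlation with $h_j$ is within $\gamma$ of the optimum, and estimate that correlation to within $\gamma$. Stop if the estimate has magnitude below $2\gamma$. Otherwise choose the constant term of $a_j$ to make the estimate positive, and put $h_{j+1}=h_j-\gamma\chi_{a_j}$.

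At each update $\langle h_j,\chi_{a_j}\rangle\ge\gamma$, so the squared $L^2$ norm falls by at least $\gamma^2$. There are therefore $J\le\gamma^{-2}$ updates, and $\|h_j\|_\infty\le1+1/\gamma$ throughout. After rescaling, each call needs precision and failure probability $2^{-O(t)}$. This gives the time bound.

The final residual has optimum at most $4\gamma=\tau/2$. Hence $\langle h,\chi_q\rangle\ge\tau$ implies $\gamma\sum_{j<J}\langle\chi_{a_j},\chi_q\rangle\ge\tau/2$. One of these inner products is at least $\tau\gamma/2=2^{-2t-4}$. Lemma 2.1(a) now bounds $\rho(q+a_j)$. $\square$

Projecting a correction $p$ can change the rank of $a+p$, as shown in [1, Section 6.3]. We instead move the unneeded directions of $p$ by an isometry of the anchor's polar form.

**Lemma 3.2 (Rank-exact restriction).** *Given a quadratic $a$, a frequency subspace $W$ and an integer $D\ge0$, one can compute in polynomial time a subspace $E\supseteq W$ with*

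$$\dim E\le2\dim W+3(D+1)$$

*and the following property. For every quadratic $p$ of rank at most $D$ there is a quadratic $p'$ with*

$$\operatorname{supp}\widehat{\chi_{p'}}\subseteq E,\qquad \rho(a+p')=\rho(a+p),\qquad P_W\chi_{p'}=P_W\chi_p .$$

*Proof.* Put $B=B_a$ and $K=W^\perp$. Let $K'$ be the radical of $B|_K$. Choose a complement $K_1$ of $K'$ in $K$, and put $K_0=K\cap\ker B$. The form $B$ is nondegenerate on $K_1$.

The map $z\mapsto B(z,\cdot)$ sends $K'$ into $W$ and has kernel $K_0$. Thus $K_1\oplus K_0$ has codimension at most $2\dim W$ in $\mathbb F_2^n$. Let $X$ be a complement of $K_0$ in the $B$-orthogonal complement of $K_1$. We obtain a $B$-orthogonal decomposition

$$\mathbb F_2^n=X\oplus K_1\oplus K_0,\qquad\dim X\le2\dim W .$$

Choose bases of $X$ and $K_0$ and a symplectic basis of $K_1$. Mark the whole basis of $X$, the first $D+1$ hyperbolic pairs of $K_1$, and the first $D+1$ basis vectors of $K_0$. If there are fewer, mark all of them. Let $E$ be the annihilator of the unmarked vectors. These vectors lie in $K$, so $E\supseteq W$. The dimension bound follows by counting marks.

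Now fix $p$, and let $U$ be the linear span of its Fourier support. Then $\dim U\le D+1$, and $p$ is invariant under translation by $U^\perp$.

The space $U^\perp\cap K_1$ has codimension at most $D+1$ in $K_1$. It therefore contains a nondegenerate subspace of codimension at most $2(D+1)$ in $K_1$. Extending a symplectic basis of this subspace gives an isometry $J_1$ of $K_1$ that sends all unmarked pairs into $U^\perp$. Similarly, some automorphism $J_0$ of $K_0$ sends its unmarked basis vectors into $U^\perp$.

Put $J=\mathrm{id}_X\oplus J_1\oplus J_0$ and $p'=p\circ J$. Since $J(E^\perp)\subseteq U^\perp$, the Fourier support of $\chi_{p'}$ lies in $E$. Since $J$ is invertible and preserves $B$,

$$B_{a+p'}(x,y)=B_{a+p}(Jx,Jy),$$

so the ranks agree. Finally, $Jx-x\in K$ for every $x$. Thus $J$ permutes each coset of $K$, and the projections agree. $\square$

*Proof of Theorem 1.1.* For the unrestricted class, and for the exact class with $r\ge2t$, take the anchors of Lemma 3.1 and put $D=4t+8$. In the remaining cases take the single anchor $a=0$ and put $D=r$. Thus $D=O(t)$ except possibly for the capped class.

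For each anchor $a$, put $f=h\chi_a$ and do the following.

1. Compute Goldreich–Levin lists $L_0$ and $L_1$ for $f$, at thresholds $2^{-D/2}\tau/4$ and $2^{-D/2}\varepsilon/4$ respectively.
2. Enumerate all spaces $W$ spanned by at most $D+1$ elements of $L_0$ and at most $\kappa$ elements of $L_1$.
3. For each $W$, compute $E$ from Lemma 3.2. Enumerate the quadratics $p'$ on $\mathbb F_2^n/E^\perp$, and keep $a+p'$ as a candidate if it lies in $\mathcal C$.

Estimate the correlation of every candidate to within $\varepsilon/4$ by sampling, and return the candidate with the largest estimate.

We have $|L_0|\le2^{O(D+t)}$ and $|L_1|\le2^{O(D)}\min(\varepsilon^{-2},2^n)$. Also $\kappa\le2t$ and $\dim E=O(D+t)$. The number of candidates is therefore at most $2^{O((D+t)^2)}\min(\varepsilon^{-2},2^n)^\kappa$. This gives the stated time, including the amplification that makes all lists and estimates correct with probability at least $2/3$.

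It remains to find a good candidate. Let $q\in\mathcal C$ attain $\mathrm{OPT}=\mathrm{OPT}_{\mathcal C}(h)\ge\tau$. Choose an anchor for which $p=q+a$ has rank at most $D$. Let $S$ be the Fourier support of $\chi_p$, and put $W_0=\operatorname{span}(S\cap L_0)$. By (2),

$$\langle f,P_{W_0}\chi_p\rangle\ge\tfrac34\mathrm{OPT}\ge\tfrac34\,2^{-t}. \tag{3}$$

In particular $S\cap W_0$ is nonempty. We claim that its codimension $k$ in $S$ is at most $\kappa$.

For the exact class, Cauchy–Schwarz and Lemma 2.2 give $2^{-k/2}\ge\frac34 2^{-t}$. Since $k$ is an integer, $k\le2t$. If $r<2t$, then $a=0$ and also $k\le r$.

For the other two classes, suppose that alternative (ii) of Lemma 2.2 holds. By (1) and (3), some translate $p''$ of the resulting quadratic has $\langle h,\chi_{a+p''}\rangle\ge\frac32\mathrm{OPT}$. This is impossible because $a+p''\in\mathcal C$: in the capped case $a=0$ and the rank has decreased. So alternative (i) holds. Since $|f|\le1$, (3) gives $2^{-k}\ge\frac34 2^{-t}$, whence $k\le t$. In the capped case (i) also gives $k\le r/2$. This proves the claim.

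The space $\operatorname{span}(S)/W_0$ has dimension $k$. Therefore

$$W=W_0+\operatorname{span}(S\cap L_1)$$

is enumerated in Step 2. By (2), $\langle f,P_W\chi_p\rangle\ge\mathrm{OPT}-\varepsilon/4$. Lemma 3.2 and (1) produce a candidate of rank $\rho(q)$ with at least this correlation. The final selection loses at most another $\varepsilon/2$. $\square$

## 4 A symplectic placement of sparse formulas

Call a CNF formula *$C$-sparse* if every clause has at most $C$ variables and every variable occurs in at most $C$ clauses. We may assume that there is at least one clause, and that each clause is nonempty and repeats no variable.

For fixed $k$ and $\beta>0$, the sparsification lemma [13, 14] rewrites a $k$-CNF on $\nu$ variables as a disjunction of at most $2^{\beta\nu}$ formulas that are $C(k,\beta)$-sparse. It takes time $2^{\beta\nu}\mathrm{poly}(\nu)$. Thus SETH implies:

> **(S)** For every $\eta>0$ there is a $C$ such that satisfiability of $C$-sparse formulas on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\eta)\nu})$.

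To preserve the leading constant in (S), almost every coefficient of the unknown quadratic must carry its own variable.

**Lemma 4.1 (Almost lossless placement).** *For all $C$ and $\eta\in(0,1)$ there is an $s_0$ such that each of the following can be computed from a $C$-sparse formula on $\nu$ variables, in randomized polynomial time with success probability at least $0.99$.*

*(a) If $d,m\ge s_0$ and $\nu\le(1-\eta)dm$: an injection $v\mapsto(i_v,j_v)$ from the variables into $[d]\times[m]$, such that the cell $(i_u,j_v)$ is unused whenever $u\ne v$ share a clause.*

*(b) If $n\ge s_0$ and $\nu\le(1-\eta)n^2/2$: a simple graph on $[n]$ with edges indexed by the variables, in which the edges of each clause form an induced matching.*

*Proof.* Join two variables if they share a clause. This conflict graph has degree at most $\Delta=C^2$. Colour it properly with $\Delta+1$ colours.

Fix a finite field $\mathbb F$ with $|\mathbb F|\ge4/\eta$, and a symplectic space $(\Omega,\omega)$ over $\mathbb F$ of dimension $4\Delta+2$. Put $s=|\Omega|-1$ and

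$$\mathcal H=\{(\xi,\zeta)\in\Omega^2:\omega(\xi,\zeta)\ne0\}.$$

Then $|\mathcal H|=s(s+1)(1-1/|\mathbb F|)\ge(1-\eta/4)s^2$.

Process the colour classes in order. Give $v$ a label $(\xi_v,\zeta_v)$, chosen uniformly among the pairs in $\mathcal H$ whose two vectors are orthogonal to all label vectors of its previously labelled neighbours. These conditions define a subspace of dimension at least $2\Delta+2$. This exceeds half of $\dim\Omega$, so the subspace is not totally isotropic and an allowed pair exists.

The law of the labelling is invariant under every linear map that multiplies $\omega$ by a nonzero scalar. These maps act transitively on $\mathcal H$, by extension of symplectic bases. Hence each individual label is uniform on $\mathcal H$.

Use an independent random seed at each variable. By induction on the colour, the label of $v$ depends only on seeds within distance $\Delta$ of $v$. Labels at distance greater than $2\Delta$ are therefore independent. The number of variables with a given label has mean $\nu/|\mathcal H|$ and variance $O_C(\nu)$. By Chebyshev's inequality, with probability at least $0.99$ every label occurs at most

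$$\nu/|\mathcal H|+O_{C,\eta}(\sqrt\nu) \tag{4}$$

times.

For (a), give each nonzero vector of $\Omega$ its own block of $\lfloor d/s\rfloor$ rows and its own block of $\lfloor m/s\rfloor$ columns. The first term of (4) is at most $(1-3\eta/4)dm/s^2$. For large $s_0$, the whole of (4) is at most $\lfloor d/s\rfloor\lfloor m/s\rfloor$. We can thus place each $v$ in a free cell of the block $(\xi_v,\zeta_v)$. If $u\ne v$ share a clause, then $(i_u,j_v)$ lies in the block $(\xi_u,\zeta_v)$. That block is unused because $\omega(\xi_u,\zeta_v)=0$.

For (b), give each nonzero vector its own block of $\lfloor n/s\rfloor$ vertices. Note that $(\xi,\zeta)\in\mathcal H$ forces $\xi\ne\zeta$. Assign distinct edges between the blocks $\xi$ and $\zeta$ to the variables labelled $(\xi,\zeta)$ or $(\zeta,\xi)$. This is possible because twice (4) is at most $\lfloor n/s\rfloor^2$ for large $s_0$.

Every edge now joins nonorthogonal blocks. If $u\ne v$ share a clause, both blocks of $u$ are orthogonal to both blocks of $v$. Their edges therefore share no endpoint, and no edge joins them. $\square$

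We next turn (a) into a weight on vectors. The *spectral norm* of a function is the sum of the absolute values of its Fourier coefficients. The indicator of a nonempty affine subspace has spectral norm one.

**Lemma 4.2 (Subspace weight gap).** *Given a placement as in Lemma 4.1(a), put $T=(C+1)dm$ and $M=(2^d-1)T$. There is an efficiently evaluable weight $w:\mathbb F_2^d\times\mathbb F_2^m\to\{0,\dots,T\}$ with the following properties.*

1. *$w(0,\cdot)=0$, and each $w(x,\cdot)$ has spectral norm at most $2T$.*
2. *If the formula is satisfiable, some linear map $A:\mathbb F_2^d\to\mathbb F_2^m$ has $w(x,Ax)=T$ for all $x\ne0$. Its graph has total weight $M$.*
3. *If the formula is unsatisfiable, every linear subspace of dimension at most $d$ has total weight at most $M-1$.*

*Proof.* The variables of a clause occupy distinct rows and distinct columns, since otherwise some cell $(i_u,j_v)$ with $u\neq v$ would be used. For a clause $c$, put $x_c=\sum_{v\in c}e_{i_v}\ne0$. Define the following forbidden affine subspaces:

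* for each unused cell $(i,j)$, the set $\{(e_i,y):y_j=1\}$;
* for each clause $c$, the set of $(x_c,y)$ for which the values $(y_{j_v})_{v\in c}$ falsify $c$.

There are at most $T$ of them. Let $g$ be the sum of their indicators, and put $w(x,y)=T\mathbf 1_{x\ne0}-g(x,y)$. Property 1 follows.

The graph of $A$ avoids the sets of the first kind exactly when $(Ae_i)_j=0$ at every unused cell. For such an $A$ and any $v\in c$, the placement gives

$$(Ax_c)_{j_v}=\sum_{u\in c}(Ae_{i_u})_{j_v}=(Ae_{i_v})_{j_v}.$$

The graph then also avoids the sets of the second kind exactly when the entries in the used cells satisfy the formula. This proves Property 2, and Property 3 for graphs of linear maps.

Any other subspace of dimension at most $d$ either has smaller dimension or contains a nonzero vector with $x=0$. It has at most $2^d-2$ vectors with $x\ne0$, and hence weight at most $M-T$. $\square$

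## 5 Phase-compatible hard instances

We start from functions with many tied maximizers and use $w$ to break the ties. For the unrestricted and capped classes, the starting function is the indicator of a subspace. For the exact class, it is a multiple of a phase whose rank is too small.

Take $m$ even, and fix a nondegenerate quadratic $Q$ on $\mathbb F_2^m$ with $Q(0)=0$. Put

$$\lambda=\frac{2^{-2d-m/2}}{16T},\qquad\Gamma=2^{-d}\lambda,\qquad F_x(z)=\lambda\sum_{y\in\mathbb F_2^m}(-1)^{Q(y)}w(x,y)\chi_y(z).$$

Expand $w(x,\cdot)$ in characters. Each character contributes a Gauss sum of magnitude $2^{m/2}$, so

$$F_0=0,\qquad\|F_x\|_\infty\le2T\lambda2^{m/2}=2^{-2d}/8. \tag{5}$$

The signs $(-1)^Q$ allow $\lambda$ to be about $2^{-m/2}$ rather than $2^{-m}$. This accounts for the factor two in the exponent $2\kappa$.

**Lemma 5.1 (Correlation gap).** *Let $\kappa\ge4$. Put $d=\kappa$ for the unrestricted and capped classes, and $d=\kappa-2$ for the exact class. From the weight of Lemma 4.2 one obtains a number $\alpha\ge2^{-t}+\Gamma$ and $2^{O(d^2)}$ explicit functions $h$, with values in $[-1,1]$ and on $m+O_{t,r}(1)$ variables, such that:*

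* *if the formula is satisfiable, at least one has $\mathrm{OPT}_{\mathcal C}(h)\ge\alpha$;*
* *otherwise, all have $\mathrm{OPT}_{\mathcal C}(h)\le\alpha-\Gamma$.*

*Both assertions persist after adding variables on which $h$ does not depend.*

*Proof.* **Unrestricted and capped classes.** Use the single function

$$h(x,z)=\mathbf 1_{x=0}+F_x(z),\qquad\alpha=2^{-d}(1+\lambda M).$$

Since $d\le t$, we have $\alpha\ge2^{-t}+\Gamma$.

If $q(0,\cdot)$ is not identically zero, then (5) gives $2^d\langle h,\chi_q\rangle\le\frac12+\frac18<1$. Otherwise $q(x,z)=c(x)+Ax\cdot z$, with $A$ linear, $c$ quadratic and $c(0)=0$. In that case

$$2^d\langle h,\chi_q\rangle=1+\lambda\sum_x(-1)^{c(x)+Q(Ax)}w(x,Ax)\le1+\lambda\sum_xw(x,Ax).$$

Equality holds for the quadratic $c=Q\circ A$. Such a $q$ is a function of $x$ and $A^{\mathsf T}z$, so its rank is at most $2d$. It therefore meets the cap when there is one.

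Lemma 4.2 now gives the gap $\Gamma$. After unused variables are added, the witness keeps its rank. The upper bound, which holds for all quadratics, persists by averaging over the new variables.

**Exact class.** Here $d$ is even and $d<r$. For each quadratic $c$ on $\mathbb F_2^d$ with $c(0)=0$, put

$$f(u,z)=\frac12+\sum_x(-1)^{c(x)+x\cdot u}F_x(z).$$

By (5), $\|f-\frac12\|_\infty\le2^{-d}/8$. Its Fourier coefficients are $\widehat f(0)=1/2$ and

$$\widehat f(x,y)=\lambda(-1)^{c(x)+Q(y)}w(x,y)\qquad\text{for }(x,y)\ne0 .$$

Let $a$ be a nondegenerate quadratic on $r-d$ new variables, and set

$$h=f\chi_a,\qquad\alpha=2^{-d/2}\big(\tfrac12+\lambda M\big).$$

Since $d/2+1\le t$, again $\alpha\ge2^{-t}+\Gamma$.

Let $q$ have rank $r$, possibly on a space with further unused variables. Then $p=q+a$ has even rank at least $d$, and $\langle h,\chi_q\rangle=\langle f,\chi_p\rangle$. If $\rho(p)\ge d+2$, or if $\widehat{\chi_p}(0)=0$, this correlation is at most

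$$2^{-d/2}/4+2^{-d}/8<2^{-d/2}/2\le\alpha-\Gamma .$$

In the remaining case, the Fourier support of $\chi_p$ is a linear space $V$ of dimension $d$. Identifying $\mathbb F_2^{d+m}$ with the frequencies of the variables $(u,z)$, we get

$$\langle f,\chi_p\rangle\le2^{-d/2}\Big(\frac12+\lambda\sum_{v\in V\cap\mathbb F_2^{d+m}}w(v)\Big).$$

For an unsatisfiable formula, this is at most $\alpha-2^{-d/2}\lambda\le\alpha-\Gamma$.

For a satisfiable formula, take $A$ from Lemma 4.2. Some choice of $c$ makes $c+Q\circ A$ nondegenerate. Lemma 2.1(b), applied on the graph of $A$, gives a rank-$d$ phase $\chi_p$ whose Fourier signs agree with those of $f$ throughout that graph. Its correlation with $f$ is $\alpha$. Since $p$ and $a$ use disjoint variables, $p+a$ has rank exactly $r$. $\square$

*Proof of Theorem 1.2.* Assume $\eta<1$. Take $C$ from (S) with parameter $\eta/5$, and $s_0$ from Lemma 4.1 with parameters $C$ and $\eta/8$. Put $\kappa_0=\max(s_0+2,16/\eta)$. Fix a class and $t,r$ with $\kappa\ge\kappa_0$, and suppose that the forbidden optimizer exists.

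Given a $C$-sparse formula with a large number $\nu$ of variables, choose $d$ as in Lemma 5.1. Let $m$ be the least even integer with $(1-\eta/8)dm\ge\nu$. Since $d\ge(1-\eta/8)\kappa$,

$$\kappa m\le\frac{\nu}{1-\eta/4}+O(1). \tag{6}$$

Apply Lemmas 4.1, 4.2 and 5.1. This gives a constant number of functions $h$, with gap $\Gamma=\Theta(2^{-m/2}/m)$.

Pad each function to $n=m+\lceil5\log_2m\rceil$ variables. Independently at each point, draw $\widetilde h(x)\in\{\pm1\}$ with mean $h(x)$. There are at most $2^{n^2}$ quadratics, and $2^n\Gamma^2=\Omega(m^3)$. Hoeffding's inequality gives

$$\Pr\Big[\max_q|\langle\widetilde h-h,\chi_q\rangle|>\Gamma/8\Big]\le2^{n^2+1}\exp(-2^n\Gamma^2/128)=o(1).$$

The tables can be built in time $2^m\mathrm{poly}(m)$ with the fast Walsh transform.

Run the optimizer on each $\widetilde h$ with $\varepsilon=\Gamma/2$, stopping it at its time bound. Check that its output lies in $\mathcal C$, and compute the correlation exactly from the table.

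Suppose that the rounding succeeded. For a satisfiable formula, one instance has optimum at least $\alpha-\Gamma/8\ge2^{-t}$. On that instance the promise holds, and the output has correlation at least $\alpha-5\Gamma/8$ with probability at least $2/3$. For an unsatisfiable formula, every admissible output has correlation at most $\alpha-7\Gamma/8$.

A constant number of repetitions therefore decides satisfiability with bounded error. By (6), the time is

$$2^{(1-\eta/2)\kappa m}\mathrm{poly}(m)\le2^{(1-\eta/4)\nu}\mathrm{poly}(\nu),$$

which contradicts (S). $\square$

*Proof of Corollary 1.3.* Distinct correlations with a Boolean function differ by at least $2/N$. For the upper bound, apply Theorem 1.1 with $\varepsilon=1/N$. The hard instances above have $N=2^m\mathrm{poly}(m)$, so time $O(N^{(1-\eta/2)\kappa})$ would give the same contradiction. Rename $\eta$. $\square$

## 6 Exhaustive search over quadratics and stabilizer states

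*Proof of Theorem 1.4.* Assume $\eta<1/2$, and take $C$ from (S) with parameter $\eta/2$. Given a $C$-sparse formula with a large number $\nu$ of variables and with $\mu$ clauses, let $n$ be least with $(1-\eta)n^2/2\ge\nu$. Then

$$2^{(1/2-\eta)n^2+O(n)}\le2^{(1-\eta)\nu+O(\sqrt\nu)}.$$

It suffices to decide the formula in time $2^{O(n)}$ using calls to the problem in question with this value of $n$.

**Decoding.** Take the graph of Lemma 4.1(b), and write $i_vj_v$ for the edge of $v$. Let $Z$ consist of $0$, the vectors $e_i$, and the vectors $e_i+e_j$ for the nonedges $ij$. The quadratics vanishing on $Z$ are exactly

$$q_z(x)=\sum_vz_vx_{i_v}x_{j_v},\qquad z\in\mathbb F_2^\nu .$$

For a set $I$ of variables from one clause, put $x_I=\sum_{v\in I}(e_{i_v}+e_{j_v})$. The edges of $I$ form an induced matching, so $q_z(x_I)=\sum_{v\in I}z_v$.

Let $b^c$ be the assignment that falsifies the clause $c$. Define real weights $w$ through the linear functional

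$$\mathcal L(\phi)=\sum_xw(x)\phi(x)=2\mu\sum_{x\in Z}\phi(x)-\sum_c2^{-|c|}\sum_{I\subseteq c}(-1)^{\sum_{v\in I}b^c_v}\phi(x_I),$$

and put $\Theta=2\mu|Z|$. Character orthogonality gives

$$\mathcal L(\chi_{q_z})=\Theta-\#\{\text{clauses falsified by }z\}. \tag{7}$$

If $\phi$ takes values in $\{0,\pm1,\pm i\}$ and differs from $1$ somewhere on $Z$, then

$$\operatorname{Re}\mathcal L(\phi)\le2\mu(|Z|-1)+\mu\le\Theta-1. \tag{8}$$

Thus $\max_q\mathcal L(\chi_q)$ is $\Theta$ for a satisfiable formula and at most $\Theta-1$ otherwise. The weights $2^Cw$ are integers. This proves part 1.

**Stabilizer fidelity.** Up to a scalar, every stabilizer state has amplitudes

$$\psi(x)=\mathbf 1_Y(x)(-1)^{q(x)}\prod_{j\in I}i^{x_j},$$

where $Y$ is an affine subspace, $q$ is quadratic and $I\subseteq[n]$ [2, Section 2.2]. Use the ordinary Hermitian inner product, put $|w\rangle=\sum_xw(x)|x\rangle$, and define

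$$H=\tfrac12\big(|0\rangle\langle w|+|w\rangle\langle0|\big)-(\Theta-1)|0\rangle\langle0| .$$

If $\psi(0)=0$, then $\langle\psi|H|\psi\rangle=0$. Otherwise $\phi=\psi/\psi(0)$ takes values in $\{0,\pm1,\pm i\}$, and

$$\langle\psi|H|\psi\rangle=|\psi(0)|^2\big(\operatorname{Re}\mathcal L(\phi)-\Theta+1\big).$$

By (8), this can be positive only if $\phi=1$ on $Z$. In that case $Y$ contains $0$ and every $e_j$, so it is the whole space. Each $\phi(e_j)$ is real, so $I$ is empty. Hence $\phi=\chi_{q_z}$ for some $z$. By (7), the maximum of $\langle\psi|H|\psi\rangle$ over stabilizer states is $2^{-n}$ for a satisfiable formula and $0$ otherwise.

Choose an integer $L=\mathrm{poly}(n)$ exceeding $\|H\|$. Then

$$\sigma=\frac{H+L\,\mathrm{Id}}{\operatorname{Tr}(H+L\,\mathrm{Id})}$$

is a density matrix. Its stabilizer fidelity takes one of two known values, which differ by at least $4^{-n}/(2L)$. Error $5^{-n}$ distinguishes them for large $n$. This proves part 2.

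**Membership.** As in [7], we pass from optimization to membership. Represent a trace-one Hermitian matrix by its expectations on the nonidentity Pauli operators $P$. Each $(\mathrm{Id}\pm P)/2^n$ is a mixture of stabilizer states. In these coordinates the stabilizer polytope therefore contains the ball of radius $2^{-n}$ about the origin. It lies in the ball of radius $2^n$.

For a convex body with known inner and outer balls, a membership oracle permits linear optimization to error $\delta$ in time polynomial in the dimension, the encoding lengths and $\log(1/\delta)$ [15, Section 4.3]. We can thus maximize $\operatorname{Tr}(H\sigma')$ over the polytope to error $2^{-n}/4$, using $2^{O(n)}$ calls of length $2^{O(n)}$. Query matrices that are not positive semidefinite are rejected directly, and the error of the other calls is reduced by repetition. This proves part 3. $\square$

## 7 Two further consequences

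### 7.1 Fixed rank without a promise

The parameterization in [1] fixes $r$ and makes no promise about the optimum. In that setting the cap no longer saves a factor of two.

**Proposition 7.1 (No promise).** *For both rank classes, additive optimization without a promise takes randomized time $2^{O(r^2)}\varepsilon^{-2r-O(1)}\mathrm{poly}(n)$. Under SETH, for every $\eta>0$ and all sufficiently large fixed even $r$, time $\varepsilon^{-(2-\eta)r}\mathrm{poly}(n)$ is impossible for either class.*

*Proof.* For the algorithm, take $a=0$ and $D=r$, omit $L_0$, and enumerate the spaces spanned by at most $r+1$ elements of $L_1$. These include $\operatorname{span}(S\cap L_1)$, so the last paragraph of the proof of Theorem 1.1 applies.

The exact-rank lower bound is Theorem 1.2 with $t=r/2$. For the cap, take $d=r$ and let $h$ be the function $f$ from Lemma 5.1, with its constant term $1/2$ replaced by $2\lambda T$.

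A phase of rank $j\le r-2$ then has correlation at most $\lambda T(2^j+1)2^{-j/2}\le\lambda T2^{r/2}$. The bound $\lambda T2^{r/2}$ also holds for a rank-$r$ phase whose support misses the origin, and it equals $\lambda2^{-r/2}(M+T)$. For linear supports of dimension $r$, apply Lemma 4.2 and the Gauss witness as before.

For a satisfiable formula, some $c$ gives the value $\lambda2^{-r/2}(M+2T)$. For an unsatisfiable formula, every value is at most $\lambda2^{-r/2}(M+2T-1)$. These Fourier bounds are unaffected by unused variables. The gap is at least $\Gamma$, so the proof of Theorem 1.2 applies. $\square$

### 7.2 Maximum Span and Gowers norms

Maximum Span asks for $d$ elements of a matroid with the largest closure. Its hardness for graphic matroids [16] is the mechanism behind [1]. Lemma 4.2 gives an asymptotically tight exponent for binary matroids. It does the same for exact evaluation of Gowers norms.

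**Proposition 7.2 (Subspaces and cubes).** *Assume SETH. For every $\eta>0$ and all sufficiently large fixed $d$, neither of the following problems for a set $S\subseteq\mathbb F_2^n$ can be solved in time $O(N^{(1-\eta)d})$, where $N=2^n$.*

1. *Decide whether $S$ contains a $d$-dimensional linear subspace.*
2. *Compute $\|\mathbf 1_S\|_{U^d}^{2^d}$ exactly. This is the fraction of affine maps $\mathbb F_2^d\to\mathbb F_2^n$ with image in $S$.*

*Enumeration solves both in time $N^{d+O(1)}$.*

*Proof.* Take $C$ from (S) with parameter $\eta/3$. Apply Lemma 4.1(a) with parameter $\eta/2$ and the least admissible $m$. Put $n=d+m$ and

$$S=\{0\}\cup\{v:w(v)=T\}.$$

By Lemma 4.2, $S$ contains a $d$-dimensional linear subspace exactly when the formula is satisfiable. Also $N^{(1-\eta)d}=O(2^{(1-\eta/2)\nu})$. This proves the first assertion.

For $X\subseteq\mathbb F_2^d$, let $S_X=S\cap(X\times\mathbb F_2^m)$. Inclusion–exclusion over these $2^{2^d}$ sets counts the affine maps into $S$ whose first component is surjective. The image of such a map has dimension $d$. It contains the origin, since that is the only point of $S$ with first component zero. Conversely, a satisfying assignment supplies the map $x\mapsto(x,Ax)$. The count is therefore positive exactly when the formula is satisfiable. $\square$

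When $0\in S$, the first problem is the instance of Maximum Span that asks whether $d$ vectors of $S\setminus\{0\}$ span $2^d-1$ of its vectors.

## 8 Scope and mathematical organization

Theorem 1.1 is unconditional and uses only Sections 2 and 3. The lower bounds assume randomized SETH and do not depend on Section 3. No step relies on a computer calculation.

The two sides meet at the same count. An optimal phase has at most $\kappa$ Fourier directions that cannot be found at precision depending only on $t$ and $r$. Each can be chosen from about $\varepsilon^{-2}$ frequencies. The placement lemma makes almost every bit of those choices a variable of a hard formula.

The match is asymptotic in $\kappa$, and our threshold $\kappa_0$ is large. We do not determine the exponent for small ranks, or the best constant when $\varepsilon$ is comparable to $2^{-t}$. Theorem 1.4 uses weighted words and mixed states. It does not establish the constant $1/2$ for Boolean words or for pure-state fidelity.

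## References

[1] S. Schubr, Exact-rank quadratic correlation: a phase-compatible Clique reduction, manuscript (October 27, 2026).

[2] J. Briët and D. Castro-Silva, A near-optimal quadratic Goldreich–Levin algorithm (2025). arXiv:2505.13134.

[3] D. Castro-Silva, J. Briët, S. Arunachalam, A. Dutt and T. Gur, An algorithmic Polynomial Freiman–Ruzsa theorem (2026). arXiv:2604.04547.

[4] S. Arunachalam, A. Dutt, S. Grewal and A. Gupte, Marton's conjecture in polynomial time (2026). arXiv:2609.20771.

[5] S. Chen, W. Gong, Q. Ye and Z. Zhang, Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation, *STOC 2025*.

[6] A. Dutt, D. Jacobs, J. Jeang, S. Mehraban and V. Podolskii, Learning Clifford-structured quantum unitaries and Hamiltonians (2026). arXiv:2608.09912.

[7] L. Leone, J. Eisert and S. F. E. Oliviero, The unbearable hardness of deciding about magic (2026). arXiv:2602.22330.

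[8] N. Stephens-Davidowitz and V. Vaikuntanathan, SETH-hardness of coding problems, *FOCS 2019*.

[9] M. Tulsiani and J. Wolf, Quadratic Goldreich–Levin theorems, *SIAM J. Comput.* **43** (2014).

[10] P. Gopalan, A Fourier-analytic approach to Reed–Muller decoding, *FOCS 2010*.

[11] N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, *STOC 2012*.

[12] O. Goldreich and L. A. Levin, A hard-core predicate for all one-way functions, *STOC 1989*.

[13] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* **62** (2001).

[14] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63** (2001).

[15] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[16] M. Kundu, A. Rai, Sahiba and S. Saurabh, The parameterized complexity of Maximum Span on natural matroid classes, *MFCS 2026*, LIPIcs **386**, 95:1–95:17.
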